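# Sparsity bias, weight decay, and model merging in deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network obtained by adding the weights of two networks trained independently with weight decay, on tasks whose inputs are $\varepsilon$-orthogonal. Kuzborskij and Abbasi-Yadkori stated a guarantee for this operation for deep linear networks with balanced initialization, and gave experimental evidence for deep ReLU networks. We prove guarantees for nonlinear networks of any depth $K$ and width $m$, with all layers trained. For activations that are homogeneous of degree $H>1$, gradient flow and gradient descent give merging error $O(e^{-\lambda t}+\varepsilon^{H^{K-1}})$ with probability $1-O(1/m)$. For every homogeneous activation of degree $H\ge1$, including ReLU, an arbitrarily small random perturbation of gradient flow makes the merged network compute *exactly* the sum of the two functions after a finite time. This holds with probability at least $1-(K-1)n^4/m$, where $n$ is the sample size.

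We also show that unperturbed training behaves differently at degree one. For linear networks the error contains a term of order $m^{-1/2}$, for which we give matching upper and lower bounds. This corrects the earlier statement. For ReLU networks the error can stay of constant order as the width grows.

## 1 Introduction

An overparameterized network can fit its training set in many ways, and the training algorithm decides which one is returned. Much is known about the solutions favored by a small $L2$ norm. The layers of a deep linear network become rank-one (Ji and Telgarsky, 2019). Deep ReLU networks have small average stable rank at minimum-norm interpolants (Timor et al., 2023) and at stationary points of the regularized loss (Kuzborskij and Abbasi-Yadkori, 2025). The regularized loss also has minimizers with few neurons (Jacot et al., 2022; Shenouda et al., 2024).

Kuzborskij and Abbasi-Yadkori (2025) used weight decay to explain *model merging*. Train $\theta(t)$ and $\theta'(t)$ on two tasks with weight decay $\lambda$, and let $x$ have inner products of magnitude at most $\varepsilon$ with all inputs of the second task. Their Theorem 1 states that depth-$K$ linear networks, trained by gradient flow from a balanced initialization, satisfy

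$$
|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)|\le |f_{\theta(0)}(x)|\,A_1e^{-\lambda Kt}+A_2\varepsilon . \tag{1}
$$

The constants $A_1,A_2$ are exponential in a power of $1/\lambda$. They also prove a similar bound for shallow ReLU networks with a shared, frozen output layer. Deep nonlinear networks are treated only experimentally.

The merging error has two parts:

$$
f_{\theta+\theta'}(x)-f_\theta(x)=\underbrace{f_{\theta'}(x)}_{\text{leakage}}+\underbrace{f_{\theta+\theta'}(x)-f_\theta(x)-f_{\theta'}(x)}_{\text{interference}} . \tag{2}
$$

Orthogonality of the inputs controls the leakage, and this is the term addressed by the proof of (1). Interference arises when the hidden features of one network pass through the later layers of the other. Orthogonality of the inputs does not control it. Ito et al. (2026) observed small interference in wide networks and gave sufficient conditions on the trained weights, which they checked experimentally. Here we bound the interference from the training dynamics.

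### 1.1 Our contributions

The table summarizes the interference after long training.

| Activation | Training | Interference |
|---|---|---|
| degree $H>1$ | gradient flow or descent | decays as $e^{-\lambda t}$, with probability $1-O(1/m)$ |
| degree $H\ge1$, including ReLU | perturbed gradient flow | exactly zero, with probability $\ge1-(K-1)n^4/m$ |
| linear | gradient flow or descent | $O(m^{-1/2})$, attained by gradient flow |
| ReLU, leaky ReLU | gradient flow | can be $\Omega(1)$ as $m\to\infty$ |

**Merging deep nonlinear networks.** For $H>1$, Theorem 1 gives, with probability $1-O(1/m)$,

$$
|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)|\le Ae^{-\lambda t}+C\varepsilon^{H^{K-1}}
$$

for all $t$ and all $x$ as above. Here $A$ depends on the initialization and the data, while $C$ is polynomial in $1/\lambda$ and independent of the width. Balancedness is not needed. For twice continuously differentiable activations, the failure probability is at most $(K-1)n^4/m$ for every $\lambda$.

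Theorem 2 covers deep ReLU networks. It adds to gradient flow a random rescaling of the neurons and a threshold below which neurons are erased. Both can be arbitrarily small, and the two runs do not communicate.

Both theorems follow from a *sparsity bias*: training leaves a number of neurons that does not grow with the width, so independent runs rarely use the same neuron. To our knowledge, these are the first guarantees for summing independently initialized deep nonlinear networks that assume nothing about the trained weights.

**Linear networks and lower bounds.** Theorem 3 shows that deep linear networks have error $O(e^{-\lambda t}+\varepsilon+m^{-1/2})$ under symmetric random initialization. Theorem 4 shows that the last term is necessary even under balanced initialization, so (1) does not hold as stated. Theorems 4 and 5 show that the perturbation in Theorem 2 cannot be dropped for ReLU.

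## 2 Definitions and preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $(z)_+=\max(z,0)$. Throughout, $K\ge2$, $0<\lambda\le1$, and all inputs have norm at most one.

The letter $C$ denotes a constant bounded by $c\lambda^{-c}$, where $c$ depends only on $H$ and $K$. It may change between occurrences. It never depends on the width, the data or the initialization.

**Neural networks.** Let $\theta=(W_1,\dots,W_K)$, with $W_1\in\mathbb R^{m\times d}$, $W_K\in\mathbb R^{1\times m}$, and the other matrices of size $m\times m$. Define

$$
h_0=x,\qquad z_k=W_kh_{k-1},\qquad h_k=\sigma(z_k),\qquad f_\theta(x)=z_K ,
$$

where the activation acts coordinatewise and

$$
\sigma(z)=(z)_+^H-\alpha(-z)_+^H,\qquad H\ge1,\quad \alpha\in[-1,1].
$$

Up to a scalar factor and a reflection, these are all the positively homogeneous functions of degree at least one. For $H=1$, the choice $\alpha=0$ gives ReLU and $\alpha=1$ gives a linear network. For a sample $(x_i,y_i)_{i=1}^n$ with $y_i=\pm1$, let

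$$
\ell(z)=\ln(1+e^{-z}),\qquad L(\theta)=\frac1n\sum_i\ell(y_if_\theta(x_i)),\qquad L_\lambda(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2 .
$$

For $k\in[K-1]$, *neuron* $(k,j)$ consists of row $j$ of $W_k$ and column $j$ of $W_{k+1}$. Its *size* $\rho_{k,j}$ is the Euclidean norm of this pair, and it is *active* if $\rho_{k,j}>0$. To *rescale* a neuron is to multiply both vectors by the same number. To *erase* it is to set both to zero. We write $N_\xi\theta$ for the result of rescaling each neuron $(k,j)$ by $e^{\xi_{k,j}}$.

**Training.** We assume $\|W_k(0)\|\le R_0$ for all $k$, where $R_0$ is arbitrary. Put

$$
R=\sqrt{2H^{K-1}/\lambda},\qquad \mathcal B=\{\theta:\max_k\|W_k\|<R_0+R\}.
$$

We consider three procedures.

- *Gradient flow (GF)* follows an absolutely continuous solution of $\dot\theta\in-\partial L_\lambda(\theta)$, where $\partial$ is the Clarke subdifferential.
- *Gradient descent (GD)*, for $\sigma\in C^1$, sets $\theta(t+\eta)=\theta(t)-\eta\nabla L_\lambda(\theta(t))$ at times $t=0,\eta,2\eta,\dots$. We take $\eta\le1/2$ so small that $\eta\|\nabla L_\lambda\|^2\le1/4$ on $\mathcal B$. If $\sigma\in C^2$, we also require $\eta\|\nabla^2L_\lambda\|_2\le1/2$ on $\mathcal B$.
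- *Perturbed gradient flow (PGF)* has a parameter $\gamma\in(0,\lambda/8]$ and follows GF between integer times. At each positive integer time it replaces $\theta$ by $N_\xi\theta$, with fresh independent $\xi_{k,j}$ uniform on $[-\gamma,\gamma]$. It then erases the neurons of size less than $\gamma$.

We set $\gamma=0$ for GF and GD. We denote by $t_0$ the first time of the procedure that is at least $\lambda^{-1}\ln(1+2R_0^2)$.

**Differentiation.** By Clarke's chain rule, every element of $-\partial L(\theta)$ is a convex combination of vectors whose $k$-th block is

$$
\sum_i r_i\,\delta_k(x_i)\,h_{k-1}(x_i)^\top,\qquad r_i=-\tfrac1n\,y_i\ell'(y_if_\theta(x_i)). \tag{3}
$$

Here $\delta_K=1$ and $\delta_k=\sigma'(z_k)\odot W_{k+1}^\top\delta_{k+1}$. When $H=1$, each occurrence of $\sigma'(0)$ is some number in $[\alpha,1]$. Note that $\sum_i|r_i|\le1$. A point is *stationary* if $0\in\partial L_\lambda(\theta)$.

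The function $L_\lambda$ is locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$. We use the following facts about any such function $F$.

- **(F1)** Along its gradient flow, $\frac{d}{dt}F=-\|\dot\theta\|^2=-\operatorname{dist}(0,\partial F)^2$ for almost all $t$ (Davis et al., 2020).
- **(F2)** $F$ takes finitely many values at its stationary points (Bolte et al., 2007).
- **(F3)** If $F\in C^2$, every bounded GF trajectory converges to a stationary point (Kurdyka, 1998). So does every GD trajectory that stays in a bounded convex set on which $\eta\|\nabla^2F\|_2\le1/2$ (Attouch et al., 2013).

We also use Theorem 2 of Lee et al. (2019).

- **(F4)** Let $g$ be a $C^1$ map of an open set into itself, with everywhere invertible Jacobian. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The points whose orbits converge to unstable fixed points form a Lebesgue null set.

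## 3 Stationary points and sparsity bias

This section concerns a single training run. The proofs are in Appendix B.

First, weight decay bounds the layers independently of the width, and this controls the leakage. The argument builds on the norm identity and the first-layer estimate of Kuzborskij and Abbasi-Yadkori (2025, Lemmas 2 and 4).

**Lemma 1 (Norms and leakage).** *For all three procedures and all $t\ge t_0$, we have $\max_k\|W_k(t)\|\le R$. If $\max_i|\langle x_i,x\rangle|\le\varepsilon$, then*

$$
|f_{\theta(t)}(x)|\le C\big(e^{-(\lambda-\gamma)(t-t_0)}+\varepsilon\big)^{H^{K-1}} .
$$

When $H>1$, the loss gradient of a small neuron is too weak to compete with weight decay.

**Lemma 2 (Small neurons decay).** *Let $H>1$ and use GF or GD. There is $\tau\ge1/C$ such that, if $\rho_{k,j}(t_1)\le\tau$ for some $t_1\ge t_0$, then*

$$
\rho_{k,j}(t)\le e^{H/(H-1)}\rho_{k,j}(t_1)\,e^{-\lambda(t-t_1)}\qquad(t\ge t_1).
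$$

At time $t_0$, at most $2R^2/\tau^2$ neurons per layer are larger than $\tau$. This count does not depend on the width, but it is large for small $\lambda$. To remove the dependence on $\lambda$, we use a linear dependence argument of the kind behind the width bounds of Jacot et al. (2022) and Shenouda et al. (2024).

**Lemma 3 (Redundant neurons).** *Let $\theta$ be stationary, with more than $n^2$ active neurons in layer $k$. There is $c\in\mathbb R^m$, supported on these neurons and with $\min_jc_j=-1$, that has the following property. Let $\theta^u$ be obtained by rescaling each neuron $(k,j)$ by $(1+uc_j)^{1/(H+1)}$. Then $\phi(u)=L_\lambda(\theta^u)$ is nonincreasing on $[0,1)$. If $H>1$, then also $\phi''(0)<0$.*

For smooth nonlinear activations, such points are therefore strict saddles.

**Lemma 4 (Sparse limits).** *Let $H>2$ or $\sigma(z)=z^2$, and let $\theta(0)$ have a density. Almost surely, GF and GD converge to a stationary point with at most $n^2$ active neurons per hidden layer.*

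For ReLU, the curve in Lemma 3 can be flat, and GF can converge to a network with order $m$ active neurons. A small perturbation lets the process move along the curve until a neuron disappears.

**Lemma 5 (Sparsity under perturbation).** *Let $H\ge1$ and $0<\gamma\le\lambda/8$. Almost surely, there is a finite time after which PGF has at most $n^2$ active neurons per hidden layer.*

This sparsity costs arbitrarily little in the objective.

**Lemma 6 (Cost of the perturbation).** *Fix the data, the architecture, $\lambda$, and numbers $v<v'$. For all sufficiently small $\gamma$, every PGF trajectory that reaches $L_\lambda\le v$ satisfies $L_\lambda\le v'$ at all later times.*

## 4 Merging model parameters

We now train a second network $\theta'(t)$ on $(x'_i,y'_i)_{i=1}^n$, with the same architecture and procedure. The proofs are in Appendix C. We make one assumption.

**(A)** The two runs are independent, and the law of each is invariant under permutations of the neurons within each hidden layer.

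All three procedures commute with these permutations. Hence (A) holds if the initial layers are independent with i.i.d. entries, conditioned if necessary on $\max_k\|W_k(0)\|\le R_0$. Where the flow has several solutions, the choice among them must not depend on the numbering of the neurons or on future perturbations.

As a warm-up, suppose that no neuron is active in both $\theta$ and $\theta'$. In $\theta+\theta'$, no weight then connects the two groups of hidden neurons. The networks run side by side, and

$$
f_{\theta+\theta'}=f_\theta+f_{\theta'} . \tag{4}
$$

Sparse networks are likely to be disjoint. For each $k$, let $S_k,S'_k\subseteq[m]$ be independent random sets of size at most $s$ with permutation-invariant laws. Each index belongs to either given set with probability at most $s/m$, so

$$
\mathbb P\big(S_k\cap S'_k\ne\emptyset\text{ for some }k\big)\le (K-1)s^2/m . \tag{5}
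$$

Below we write $\varepsilon(x)=\max_i|\langle x'_i,x\rangle|$.

**Activations of degree greater than one.** Here the training algorithm needs no modification.

**Theorem 1.** *Let $H>1$, use GF or GD, and assume (A). With probability at least $1-(K-1)s^2/m$, there is a finite $t_1\ge t_0$ such that, for all $t\ge t_1$ and all $\|x\|\le1$,*

$$
|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)-f_{\theta'(t)}(x)|\le Ce^{-\lambda(t-t_1)},
$$

$$
|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)|\le Ce^{-\lambda(t-t_1)}+C\,\varepsilon(x)^{H^{K-1}} .
$$

*This holds with either of the following choices.*

*(a) In all cases, $s=2R^2/\tau^2\le C$ and $t_1=t_0$.*

*(b) If $H>2$ or $\sigma(z)=z^2$, and both initializations have densities, $s=n^2$.*

**Remark 1.** Part (a) alone does not exclude that very wide networks merge only because both collapse to zero. In part (b), the required width does not depend on $\lambda$ or on the scale of the initialization. Suppose that unregularized GF from $\theta(0)$ reaches loss below $v$. By continuous dependence on $\lambda$, the regularized flow reaches $L_\lambda<v$ for all small $\lambda$, and it stays there. For orthogonal tasks, on the event in part (b), the merged network then has limiting loss below $v$ on the first task. The same applies to the second task.

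**Deep ReLU networks.** With a perturbation, every activation in our class merges, and the interference vanishes exactly.

**Theorem 2.** *Let $H\ge1$, use PGF with any $\gamma\in(0,\lambda/8]$, and assume (A). With probability at least $1-(K-1)n^4/m$, there is a finite $t_1\ge t_0$ such that*

$$
f_{\theta(t)+\theta'(t)}=f_{\theta(t)}+f_{\theta'(t)}\qquad(t\ge t_1).
$$

*On this event, for all $t\ge t_1$ and all $\|x\|\le1$,*

$$
|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)|\le C\big(e^{-(\lambda-\gamma)(t-t_0)}+\varepsilon(x)\big)^{H^{K-1}} .
$$

The probability bound depends on neither $\lambda$ nor $\gamma$. We can therefore take $\gamma$ small enough for Lemma 6, so that each network keeps the objective value it has reached, up to any prescribed tolerance.

**Deep linear networks.** Linear networks need not become sparse, but their sign symmetry makes the interference cancel on average.

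**Theorem 3.** *Let $\sigma(z)=z$, use GF or GD, and assume (A). Suppose also that the law of $\theta'(0)$ is invariant under rescaling any neuron by $-1$. Then, for every $t\ge t_0$ and $\|x\|\le1$,*

$$
\Big(\mathbb E\,|f_{\theta(t)+\theta'(t)}(x)-f_{\theta(t)}(x)|^2\Big)^{1/2}\le C\big(e^{-\lambda(t-t_0)}+\varepsilon(x)\big)+2R^K\sqrt{(1+1/m)^{K-1}-1}.
$$

The extra assumption holds when the entries are independent and symmetric. By contrast, the balancedness condition $W_{k+1}^\top W_{k+1}=W_kW_k^\top$ required in (1) forces every initial matrix to have rank at most one, because the output is scalar.

## 5 Lower bounds

In this section each task has one example, $x$ and $x'$ are orthonormal, and training is by GF. We write $\theta,\theta'$ for the limits as $t\to\infty$. The proofs are in Appendix D.

**Balanced initialization.** Take the tasks $(x,1)$ and $(x',-1)$. For the task with label $y$, initialize

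$$
W_k(0)=4\,w_kw_{k-1}^\top,\qquad w_0=\frac{x+x'}{\sqrt2},\qquad w_K=y, \tag{6}
$$

with $w_1,\dots,w_{K-1}$ independent and uniform on $\{\pm m^{-1/2}\}^m$. The second task uses independent copies $w'_k$. This initialization is balanced and has all the symmetries assumed in Section 4.

**Theorem 4.** *Let $H=1$ and $\lambda\le1/(100K)$, and initialize by (6). There is $\mu\ge2$, depending only on $\lambda$ and $K$, such that the following hold.*

*(a) For linear networks, the limits exist, $f_\theta(x)=\mu$, and*

$$
f_{\theta+\theta'}(x)=\mu\prod_{k=1}^{K-1}\big(1-\langle w_k,w'_k\rangle\big).
$$

*In particular, $\mathbb E|f_{\theta+\theta'}(x)-f_\theta(x)|^2=\mu^2\big((1+1/m)^{K-1}-1\big)$. Moreover, $e^{\lambda t}f_{\theta'(t)}(x)$ has a nonzero limit.*

*(b) For $\alpha\in[0,1)$, the limits exist and $f_\theta(x)=\mu$ with probability tending to one as $m\to\infty$. The merged output $f_{\theta+\theta'}(x)$ tends to $2^{1-K}\mu$ in probability.*

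Part (a) matches the dependence on $m$ in Theorem 3. It contradicts (1), whose right-hand side tends to zero in this example. It also shows that the leakage can decay as slowly as $e^{-\lambda t}$, so the rate $e^{-\lambda Kt}$ is not available.

**Gaussian initialization.** Merging ReLU networks can also reverse a confident prediction.

**Theorem 5.** *Let $K=2$, let $\sigma$ be ReLU, let $\lambda=10^{-4}$, and let all initial weights be independent $\mathcal N(0,1/m)$. Take the tasks $(x,1)$ and $(x'/100,-1)$. With probability tending to one as $m\to\infty$, both limits exist, have rank-one layers, and classify their own example correctly, while*

$$
f_\theta(x)>9,\qquad f_{\theta+\theta'}(x)<-7 .
$$

Thus low rank and orthogonal inputs together do not imply successful merging.

## 6 Conclusions

Orthogonal inputs control the leakage between two tasks, but in a deep network the interference needs a separate explanation. For degree $H>1$, weight decay removes the interference by making the networks sparse. For ReLU, an arbitrarily small perturbation has the same effect, and plain gradient flow can fail. For linear networks, the interference is of order $m^{-1/2}$.

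Three questions remain open. We have no quantitative bound on $t_1$ in Theorem 1(b) or Theorem 2. We do not know whether $n^4$ is the right order for the width. For $1<H\le2$, apart from $\sigma(z)=z^2$, our guarantee for unperturbed training needs a width that depends on $\lambda$.

## Appendix A. Additional related work

**Weight averaging.** Ainsworth et al. (2023) and Ferbach et al. (2024) average networks after matching their neurons. Task arithmetic adds updates made to a shared pretrained model (Ilharco et al., 2023; Liu et al., 2026). We use neither a matching nor a shared starting point.

Ito et al. (2026) prove that an average of two ReLU networks acts as an ensemble under two conditions: each network annihilates the hidden features of the other, and ReLU is additive on their preactivations. They also observe that active neurons overlap little in wide networks and point out that this promotes additivity. Our proof of Theorem 2 establishes this disjointness for PGF, and disjointness implies both of their conditions.

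**Sparsity.** It is well known that rescaling turns weight decay into a sparsity penalty (Parhi and Nowak, 2019), and that concave penalties make local minimizers sparse (Pieper and Petrosyan, 2020). Jacot et al. (2022) and Shenouda et al. (2024) show that minimizers with $O(n^2)$ neurons per layer exist. Lemma 3 is a variant of these arguments. Lemmas 2, 4 and 5 show that training reaches sparse networks, which is what merging requires.

The use of small perturbations to leave stationary points follows Jin et al. (2017). The view of subnetworks as absorbing sets for noisy training appears in Chen et al. (2023).

## Appendix B. Proofs from Section 3

We write $F=L_\lambda$. Its sublevel sets are compact. For a function $u$ of time, $Du$ denotes the derivative along the flow, or $(u(t+\eta)-u(t))/\eta$ for GD. The estimates we derive from (3) are preserved under convex combinations, so they hold for all subgradients.

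Suppose that all layers have norm at most $2R$. Then

$$
\|z_k\|\le2R\|h_{k-1}\|,\qquad \|h_k\|\le\|z_k\|^H,\qquad \|\delta_k\|\le2RH\|z_k\|^{H-1}\|\delta_{k+1}\| .
$$

By induction, there is $G$ with $1\le G\le C$ such that

$$
\|h_k(x)\|\le G,\qquad \|\delta_k(x)\|\le G\qquad\text{for all }k\text{ and all }\|x\|\le1. \tag{7}
$$

In particular, $\theta\mapsto f_\theta(x)$ is $\sqrt K G^2$-Lipschitz on this convex set of parameters.

Consider a neuron with incoming vector $a$, outgoing vector $b$ and size $\rho$. By (3) and (7), the gradients of $L$ with respect to $a$ and $b$ have norms at most $HG^{H+1}\|a\|^{H-1}\|b\|$ and $G^{H+1}\|a\|^H$. Hence, on the same set,

$$
D\rho\le-\lambda\rho+\kappa\rho^H,\qquad \kappa=HG^{H+1}. \tag{8}
$$

### B.1 Proof of Lemma 1

The identity $z\sigma'(z)=H\sigma(z)$ gives $\langle\delta_k,z_k\rangle=H^{K-k}f_\theta$. Also $-z\ell'(z)=z/(1+e^z)\le1/e$. Thus $u=\|W_k\|^2$ satisfies

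$$
Du\le-2\lambda u+\frac2eH^{K-k}+\frac14\le-2\lambda u+H^{K-1}.
$$

The term $1/4$ bounds $\eta\|\nabla F\|^2$ and is needed only for GD. Since $H^{K-1}/(2\lambda)=R^2/4$ and $2\eta\lambda\le1$, GF and GD never leave $\mathcal B$. The step-size condition therefore applies at every step.

A perturbation multiplies $u$ by at most $e^{4\gamma}\le e^{\lambda/2}$, and an interval of length $T$ contains at most $T+1$ perturbations. So, for all three procedures,

$$
u(t)\le e^{1/2}\Big(e^{-3\lambda t/2}R_0^2+\frac{2H^{K-1}}{3\lambda}\Big).
$$

For $t\ge t_0$ this is at most $0.83+0.55R^2$, which is at most $R^2$ because $R^2\ge2$.

Next let $q=\|W_1x\|$. By (3) and (7), $Dq\le-\lambda q+G\varepsilon$ for $t\ge t_0$. A perturbation multiplies $q$ by at most $e^\gamma$. Hence

$$
q(t)\le e^\gamma\Big(Re^{-(\lambda-\gamma)(t-t_0)}+\frac{G\varepsilon}{\lambda-\gamma}\Big).
$$

Iterating $\|z_{k+1}\|\le R\|z_k\|^H$ gives $|f_\theta(x)|\le Cq^{H^{K-1}}$. ∎

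### B.2 Proof of Lemma 2

Put $\tau=(\lambda/(2\kappa))^{1/(H-1)}$. By (8), $D\rho\le-\lambda\rho/2$ whenever $\rho\le\tau$. Thus $\rho(t)\le\tau e^{-\lambda(t-t_1)/2}$ for $t\ge t_1$. Substituting this into (8) gives

$$
D\rho\le\Big(-\lambda+\frac\lambda2e^{-(H-1)\lambda(t-t_1)/2}\Big)\rho .
$$

The second term in parentheses has integral $1/(H-1)$ over $[t_1,\infty)$. Its left Riemann sum with step $\eta$ is at most $1/(H-1)+\eta\lambda/2\le H/(H-1)$. The claim follows from Grönwall's inequality for GF, and from $1+z\le e^z$ for GD. ∎

### B.3 Proof of Lemma 3

By stationarity and (3), the rows of $W_{k+1}$ lie in the span of $h_k(x_1),\dots,h_k(x_n)$. So $W_{k+1}$ has rank at most $n$, and its columns $b_j$ lie in a space of dimension at most $n$.

Let $g_j=(h_{k,j}(x_i))_{i=1}^n\in\mathbb R^n$. The matrices $b_jg_j^\top$ lie in a space of dimension at most $n^2$. Hence there is a nonzero $c$, supported on the active neurons, with

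$$
\sum_jc_jb_jg_j^\top=0 .
$$

Replacing $c$ by $-c$ if necessary, we may assume $\sum_jc_j\rho_{k,j}^2\le0$. Some $c_j$ is then negative, and we normalize so that $\min_jc_j=-1$.

The rescaling multiplies the contribution of neuron $(k,j)$ to $z_{k+1}$ by $1+uc_j$. Thus every $z_{k+1}(x_i)$ is unchanged, and so is $L$. It follows that

$$
\phi(u)=\text{const}+\frac\lambda2\sum_j\rho_{k,j}^2(1+uc_j)^{2/(H+1)} .
$$

This function is concave and has $\phi'(0)\le0$, so it is nonincreasing on $[0,1)$. If $H>1$, the exponent lies in $(0,1)$ and $\phi''(0)<0$. ∎

### B.4 Proof of Lemma 4

Here $F\in C^2$. The trajectory stays in $\mathcal B$, so it converges to a stationary point by (F3). Let $g:\mathcal B\to\mathcal B$ be the GD step or the time-one map of GF. It is $C^1$ with invertible Jacobian. At a stationary point this Jacobian is $I-\eta\nabla^2F$ or $\exp(-\nabla^2F)$, respectively.

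Suppose that a stationary point has more than $n^2$ active neurons in some layer. Let $v$ be the velocity at $u=0$ of the curve in Lemma 3. Since the gradient vanishes, $v^\top\nabla^2F\,v=\phi''(0)<0$. The point is therefore an unstable fixed point of $g$. By (F4), convergence to such points has probability zero. ∎

### B.5 Proof of Lemma 5

After time $t_0$, an inactive neuron stays inactive. This is clear at the perturbations. Along the flow it follows from (8) and Grönwall's inequality, since $H\ge1$ and the sizes are bounded. The set of active neurons is therefore eventually constant.

There are finitely many possible sets. So it suffices to fix a set $S$ with more than $n^2$ neurons in some layer, and to show that the active set is eventually $S$ with probability zero. Define the compact set

$$
\mathcal K=\big\{\theta:\ \max_k\|W_k\|\le R,\ \ \rho_{k,j}\ge\gamma\text{ on }S,\ \ \rho_{k,j}=0\text{ off }S\big\}.
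$$

If the active set is eventually $S$, then at all large integer times no active neuron is erased and the state lies in $\mathcal K$. Until it leaves $\mathcal K$, the process without erasure agrees with PGF. It is thus enough to show that this process, started anywhere in $\mathcal K$, almost surely lies outside $\mathcal K$ at some integer time.

A *round* of this process takes $\theta$ to $\theta^+$ by one unit of flow, and then to $N_\xi\theta^+$. Put $E=F(\theta)-F(\theta^+)$. By (F1) and the Cauchy–Schwarz inequality, the flow stays within distance $\sqrt E$ of $\theta$ during the round.

Call a point $\bar\theta$ *escapable* if there are an open neighborhood $U$, an integer $N\ge0$, and $p,\Delta>0$ with the following property. From any state in $U$, whichever solutions of the flow are followed, the process visits

$$
\mathcal K^c\cup\{F\le F(\bar\theta)-\Delta\}
$$

within $N$ rounds with probability at least $p$. Points outside $\mathcal K$ are escapable with $N=0$. We show that all points are escapable.

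*Step 1: rounds with a large decrease.* Fix $\bar\theta$ and $r>0$, and let

$$
U_r=\{\theta:\|\theta-\bar\theta\|<r,\ F(\theta)<F(\bar\theta)+r^2/4\}.
$$

If $\theta\in U_r$ and $E\ge r^2$, then $\theta^+$ lies in the compact set $\{F\le F(\bar\theta)-3r^2/4\}$. Uniformly on this set, all sufficiently small $\xi$ raise $F$ by at most $r^2/4$. Such a round therefore ends with $F\le F(\bar\theta)-r^2/2$, with probability bounded away from zero.

*Step 2: nonstationary points are escapable.* If $\bar\theta$ is not stationary, then, since $\partial F$ has a closed graph, there is $r>0$ such that $\operatorname{dist}(0,\partial F)\ge r$ on the ball of radius $2r$ about $\bar\theta$. A unit of flow started in $U_r$ either stays in this ball or moves a distance at least $r$. In both cases $E\ge r^2$, and Step 1 applies.

*Step 3: passing to a nearby point.* Suppose that $\tilde\theta=N_\zeta\bar\theta$ is escapable, with neighborhood $\tilde U$. Suppose also that $\|\zeta\|_\infty<\gamma$ and $F(\tilde\theta)\le F(\bar\theta)$. We claim that $\bar\theta$ is escapable.

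Choose $0<r<\gamma-\|\zeta\|_\infty$ such that $N_\xi\theta^+\in\tilde U$ whenever $\|\theta^+-\bar\theta\|<2r$ and $\|\xi-\zeta\|_\infty<r$. Start in $U_r$. If $E\ge r^2$, Step 1 applies. Otherwise $\|\theta^+-\bar\theta\|<2r$, and the round ends in $\tilde U$ with probability at least $(r/\gamma)^{(K-1)m}$. The escapability of $\tilde\theta$ and the inequality $F(\tilde\theta)\le F(\bar\theta)$ then give the claim.

*Step 4: stationary points of $\mathcal K$ are escapable.* Lemma 3 applies to such a point. The size of one neuron of $S$ tends to zero as $u\to1$, so $\theta^{u_*}\notin\mathcal K$ for some $u_*<1$. Partition $[0,u_*]$ so finely that consecutive points of the curve differ by a rescaling $N_\zeta$ with $\|\zeta\|_\infty<\gamma$. Since $F$ is nonincreasing along the curve, we can apply Step 3 repeatedly, from $u_*$ back to $0$.

*Step 5: compactness.* For each $\bar\theta\in\mathcal K$, shrink its neighborhood so that $F>F(\bar\theta)-\Delta/2$ there, and take a finite subcover of $\mathcal K$. We obtain uniform constants $N_*$ and $p_*,\Delta_*>0$. From any state in $\mathcal K$, with probability at least $p_*$, the process either leaves $\mathcal K$ or lowers $F$ by $\Delta_*$ within $N_*$ rounds.

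Take an integer $q>\max_{\mathcal K}F/\Delta_*$. Since $F\ge0$, the process cannot lower $F$ in this way $q$ times in a row. So from any state in $\mathcal K$ it leaves within $qN_*$ rounds with probability at least $p_*^q$, conditionally on the past. Hence it leaves almost surely. ∎

### B.6 Proof of Lemma 6

By (F2), choose $v<v_1<v_2<v'$ such that $[v_1,v_2]$ contains no stationary value. On the compact set $\{v_1\le F\le v_2\}$ we have $\operatorname{dist}(0,\partial F)\ge r$ for some $r>0$. Put $\Delta=\min(r^2,v_2-v_1)$.

By (F1), a unit of flow started in $\{F\le v_2\}$ ends in $\{F\le v_2-\Delta\}$. So does any stretch of flow started in $\{F\le v\}$. A perturbation, including the erasure, moves $\theta$ by at most $(e^{2\gamma}-1)\|\theta\|+\gamma\sqrt{Km}$. For small $\gamma$, it therefore raises $F$ by at most $\Delta$, uniformly on the compact set $\{F\le v_2\}$. Induction over the rounds gives $F\le v_2$ at all later times. ∎

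## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 1

In case (a), let $S_k=\{j:\rho_{k,j}(t_0)>\tau\}$. Since $\sum_j\rho_{k,j}^2=\|W_k\|^2+\|W_{k+1}\|^2\le2R^2$, we have $|S_k|\le2R^2/\tau^2$. In case (b), let $S_k$ index the neurons of layer $k$ that are active in the limit. By Lemma 4, $|S_k|\le n^2$ almost surely. Define $S'_k$ in the same way for the second run.

In both cases there is a finite $t_1\ge t_0$ at which all neurons outside these sets, in their respective networks, have size at most $\tau$. In case (a) we can take $t_1=t_0$. By (A) and (5), the sets $S_k$ and $S'_k$ are disjoint for every $k$ with probability at least $1-(K-1)s^2/m$. We work on this event.

Let $\hat\theta(t)$ be $\theta(t)$ with all neurons outside the sets $S_k$ erased, and define $\hat\theta'(t)$ similarly. For $t\ge t_1$, Lemma 2 gives

$$
\|\theta(t)-\hat\theta(t)\|^2\le\sum_k\sum_{j\notin S_k}\rho_{k,j}(t)^2\le2KR^2e^{2H/(H-1)}e^{-2\lambda(t-t_1)} .
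$$

The same bound holds for the second network. By (4), $f_{\hat\theta+\hat\theta'}=f_{\hat\theta}+f_{\hat\theta'}$. All the networks involved have layers of norm at most $2R$, so the Lipschitz bound following (7) yields

$$
|f_{\theta+\theta'}(x)-f_\theta(x)-f_{\theta'}(x)|\le2\sqrt KG^2\big(\|\theta-\hat\theta\|+\|\theta'-\hat\theta'\|\big)\le Ce^{-\lambda(t-t_1)} .
$$

For the second inequality, use (2) and apply Lemma 1 to $\theta'$. Then use $(a+b)^q\le2^q(a+b^q)$, valid for $a\in[0,1]$, $b\ge0$ and $q\ge1$. ∎

### C.2 Proof of Theorem 2

Let $S_k,S'_k$ be the eventual active sets of the two runs. By Lemma 5 and its proof, they are reached in finite time and have size at most $n^2$. By (A) and (5), they are disjoint in every layer with probability at least $1-(K-1)n^4/m$. The first claim is then (4). The second follows from (2) and Lemma 1. ∎

### C.3 Proof of Theorem 3

Let $Q_1,\dots,Q_{K-1}$ be independent uniform signed permutation matrices, independent of both runs, and put $Q_0=I$ and $Q_K=1$. The map $W'_k\mapsto Q_kW'_kQ_{k-1}^\top$ is an isometry that preserves the objective, so it commutes with GF and GD (see also Jacot et al., 2021). It preserves the law of $\theta'(0)$, and hence that of $\theta'(t)$. We may therefore fix the two trained networks and bound the second moment of the interference over the $Q_k$ alone.

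Expand

$$
(W_K+Q_KW'_KQ_{K-1}^\top)\cdots(W_1+Q_1W'_1Q_0^\top)\,x
$$

into $2^K$ terms. For each term, let $J\subseteq[K-1]$ be the set of $k$ such that the factors in positions $k$ and $k+1$ come from different networks. Each $J$ corresponds to two terms, whose sum we call $X_J$. Then $X_\emptyset=f_\theta(x)+f_{\theta'}(x)$, and the interference is $\sum_{J\ne\emptyset}X_J$.

If $k\notin J$, the matrix $Q_k$ is absent from the terms of $X_J$ or cancels. If $k\in J$, each term contains exactly one factor $Q_k$ or $Q_k^\top$. The symmetry $Q_k\mapsto-Q_k$ thus shows that $\mathbb E X_JX_{J'}=0$ for $J\ne J'$.

For any square matrix $M$ we have $\mathbb E\,Q_kMQ_k^\top=\operatorname{tr}(M)I/m$. Consequently $\mathbb E\|AQ_kB\|^2=\|A\|^2\|B\|^2/m$, and the same holds with $Q_k^\top$. Applying this once for each $k\in J$ and using Lemma 1, we find that each term of $X_J$ has second moment at most $R^{2K}m^{-|J|}$. Hence

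$$
\mathbb E\Big(\sum_{J\ne\emptyset}X_J\Big)^2\le4R^{2K}\sum_{J\ne\emptyset}m^{-|J|}=4R^{2K}\big((1+1/m)^{K-1}-1\big).
$$

The theorem follows from (2), Lemma 1 and the triangle inequality in $L^2$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 4

If $\alpha<1$, we work on the event that at least a third of the coordinates of each $w_k$ and $w'_k$, $k\in[K-1]$, are positive. Its probability tends to one. We analyze one run and call its example $(x,y)$.

*Reduction to a smooth flow.* The part of $W_1$ orthogonal to $x$ decays as $e^{-\lambda t}$ and does not affect the other parameters. So we replace $W_1$ by $W_1x$ and the input by the scalar $1$.

Let $\Sigma_k=\operatorname{diag}(\operatorname{sign}w_k)$ for $k\ge1$, let $\Sigma_0=1$, and put $V_k=\Sigma_kW_k\Sigma_{k-1}$. Initially the entries of each $V_k$ are equal and positive. Let $\Gamma_k$ be the diagonal matrix of *gains*, equal to $1$ where $w_{k,j}>0$ and to $\alpha$ elsewhere.

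As long as all entries of all $V_k$ are positive, each $z_k$ has exactly the signs of $w_k$, and

$$
yf_\theta(x)=P(V):=V_K\Gamma_{K-1}V_{K-1}\cdots\Gamma_1V_1 .
$$

In this region, GF is the flow of the smooth definable function $\tilde F(V)=\ell(P(V))+\frac\lambda2\|V\|^2$. The polynomial $P$ has nonnegative coefficients, so $\dot V\ge-\lambda V$ entrywise and the region is never left. By (F3), $V$ converges to a stationary point of $\tilde F$.

Initially $P\ge4^K3^{1-K}/\sqrt2>3.5$. Therefore $\tilde F\le\ell(3.5)+8K\lambda<0.11<\ell(2)$ at all times, and $P\ge2$ in the limit.

*The limit.* Fix a hidden layer $k$, and let $\nu_j$ stack row $j$ of $V_k$ and column $j$ of $V_{k+1}$. Write $P=\delta^\top V_{k+1}\Gamma_kV_kh$, where $h$ and $\delta$ collect the earlier and later factors. Then

$$
\dot\nu_j=-\lambda\nu_j+(\Gamma_k)_{jj}M\nu_j,\qquad M=|\ell'(P)|\begin{pmatrix}0&h\delta^\top\\ \delta h^\top&0\end{pmatrix}.
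$$

The matrix $M$ has nonnegative entries and does not depend on $j$. All $\nu_j$ start at the same positive vector. Thus neurons with equal gains stay equal. By comparison for linear systems with nonnegative off-diagonal coefficients, neurons of gain $\alpha$ stay entrywise at most those of gain $1$.

In the limit, $\lambda\nu_j=(\Gamma_k)_{jj}M\nu_j$. The neurons of gain $1$ are nonzero, since otherwise the whole layer vanishes and $P=0$. So $\lambda$ is an eigenvalue of $M$. But $M$ has only one positive eigenvalue. If $\alpha<1$, the neurons of gain $\alpha$ must therefore vanish.

In the original coordinates, the limit is thus $W_k=\beta_ku_ku_{k-1}^\top$ with $\beta_k>0$, $u_0=x$, $u_K=y$, and, for $k\in[K-1]$,

$$
u_k=w_k\ \text{ if }\alpha=1,\qquad u_k=\frac{(w_k)_+}{\|(w_k)_+\|}\ \text{ if }\alpha<1 .
$$

Since $P$ is linear in each $V_k$, stationarity gives $\lambda\beta_k^2=|\ell'(P)|P$. Hence all $\beta_k$ equal a common $\beta$, and $\mu=\beta^K=P\ge2$ solves

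$$
\lambda=\frac{\mu^{1-2/K}}{1+e^\mu}.
$$

The right-hand side is strictly decreasing on $[2,\infty)$. So $\mu$ depends only on $\lambda$ and $K$, and it is the same for both runs.

*The merged network.* Now let $x$ be the input of the first task, and put $g_k=\langle u_k,u'_k\rangle$. In the merged network, $z_1=\beta u_1$. Suppose that $z_k=\beta^k(pu_k+qu'_k)$. The activation acts as the identity on this vector, because either $\alpha=1$ or, inductively, all the quantities involved are nonnegative. Hence

$$
z_{k+1}=\beta^{k+1}\big((p+g_kq)u_{k+1}+(g_kp+q)u'_{k+1}\big).
$$

The difference of the two coefficients is multiplied by $1-g_k$. Since $u_K=1$ and $u'_K=-1$, we obtain

$$
f_{\theta+\theta'}(x)=\mu\prod_{k=1}^{K-1}(1-g_k).
$$

If $\alpha=1$, the $g_k$ are independent with mean zero and variance $1/m$, which gives the stated second moment. Also $W'_1(t)x=2\sqrt2\,e^{-\lambda t}w'_1$, so $e^{\lambda t}f_{\theta'(t)}(x)\to-2\sqrt2\,\beta^{K-1}$.

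If $\alpha<1$, then $u_k$ and $u'_k$ are normalized indicators of independent uniform subsets of $[m]$. By the law of large numbers, $g_k\to1/2$ in probability. ∎

### D.2 Proof of Theorem 5

Consider one example $(\omega v,y)$ with $\|v\|=1$ and $\omega>2\lambda$. The part of $W_1$ orthogonal to $v$ decays to zero. Put $p_j=(W_1v)_j$ and $q_j=y(W_2)_j$. Then

$$
\dot p_j=-\lambda p_j+g\,\sigma'(p_j)q_j,\qquad \dot q_j=-\lambda q_j+g\,(p_j)_+,\qquad g=\frac{\omega}{1+\exp\big(\omega\sum_jq_j(p_j)_+\big)} .
$$

Let $I(t)=\int_0^tg$. Almost surely, each neuron is of one of three types.

1. If $p_j(0)<0$, both coordinates decay as $e^{-\lambda t}$.
2. If $0<p_j(0)<-q_j(0)$, then $e^{2\lambda t}(q_j^2-p_j^2)$ is a positive constant, whatever value $\sigma'(0)$ takes. So $q_j$ stays negative and $|p_j|<|q_j|$. Since $e^{\lambda t}q_j$ is nondecreasing, both coordinates are $O(e^{-\lambda t})$.
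3. If $p_j(0)>0$ and $p_j(0)+q_j(0)>0$, then $p_j\pm q_j=(p_j(0)\pm q_j(0))e^{-\lambda t\pm I(t)}$, and $p_j$ stays positive.

Let $\chi_j=p_j(0)+q_j(0)$ for neurons of the third type, and $\chi_j=0$ otherwise. With probability tending to one, $\chi\ne0$. Put $u=\chi/\|\chi\|$ and $\psi=\frac12\|\chi\|e^{I(t)-\lambda t}$. Then both $p$ and $q$ equal $\psi u+O(e^{-\lambda t})$. Using $4p_jq_j=(p_j+q_j)^2-(p_j-q_j)^2$, we also get $\sum_jq_j(p_j)_+=\psi^2+O(e^{-2\lambda t})$. Hence, as $t\to\infty$,

$$
\frac{d}{dt}\ln\psi=\frac{\omega}{1+\exp(\omega\psi^2+o(1))}-\lambda .
$$

Define $\beta>0$ by $\omega\beta^2=\ln(\omega/\lambda-1)$. Outside any fixed neighborhood of $\beta$, the right-hand side eventually has the sign of $\beta-\psi$ and is bounded away from zero. Thus $\psi\to\beta$, and the limit is $W_1=\beta uv^\top$, $W_2=y\beta u^\top$. It has rank-one layers and margin $\omega\beta^2>0$.

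For our two tasks, $\beta^2=\ln9999$ and $\beta'^2=100\ln99$. Since $u$ is nonnegative and $x\perp x'$,

$$
f_\theta(x)=\beta^2>9,\qquad f_{\theta+\theta'}(x)=\beta^2-\beta\beta'\langle u,u'\rangle .
$$

In polar coordinates, each $\chi_j$ is distributed as a constant multiple of $Z=r\cos\varphi\cdot\mathbf 1\{-\pi/2<\varphi<\pi/4\}$. Here $\varphi$ is uniform on $(-\pi,\pi)$ and independent of $r$, with $\mathbb Er=\sqrt{\pi/2}$ and $\mathbb Er^2=2$. Integration gives

$$
(\mathbb EZ)^2=\frac{3/2+\sqrt2}{8\pi},\qquad \mathbb EZ^2=\frac{3\pi+2}{8\pi}.
$$

By the law of large numbers, $\langle u,u'\rangle\to(3/2+\sqrt2)/(3\pi+2)>0.255$ in probability. Finally, $\beta^2<9.22$ and $\beta\beta'>65$. So $f_{\theta+\theta'}(x)$ converges in probability to a number below $9.22-65\cdot0.255<-7$. ∎
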